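# Consistency of Random-Feature Kernel Learning by Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting a sample of random features is an inexpensive way to fit a kernel to labeled data. Sinha and Duchi showed that the resulting kernel has nearly optimal alignment. Their proof uses convex duality, moment estimates for empirical norms, concentration of convex functions, and a covering argument. We give a short proof that needs none of these. Sorting a likelihood ratio carries any feasible distribution from one divergence ball to another, and scalar Chernoff bounds control the alignment lost along the way. The argument yields the theorem with its original constants, and it also removes a logarithmic factor and a singularity at small radius.

## 1 Introduction

The accuracy of a kernel method depends on its kernel. In the random-feature framework of Rahimi and Recht [12], a kernel is specified by a distribution over features, so learning the kernel amounts to learning that distribution. Sinha and Duchi [14] do this by sampling features from a base distribution and reweighting them, within a divergence ball, to agree with the labels. Their main result [14, Theorem 1] says that this finite problem nearly attains the best population alignment over the whole ball.

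The difficulty is that the ball itself is random. A distribution that is feasible for the population need not give feasible weights on the sample, and the sampled ball need not lie in the population ball. The usual response is to compare dual problems. We instead compare the balls directly. Given a likelihood ratio in one ball, we sort its values and hand them to the features of the other ball, largest values to best features. The loss is an integral of binomial deviations, and one application of Markov's inequality controls that integral. The same application handles the error from the training data.

### 1.1 Related work

The problem underlying the theorem is to estimate

$$R(P):=\sup\{\mathbb E_Q[g] : D_f(Q\|P)\le\rho\}$$

for a bounded function $g$, by replacing $P$ with an empirical distribution. Earlier analyses fall into three groups.

The first works with the dual problem. It includes the original proof [14], the extension by Duchi and Namkoong [3] to all powers $k>1$, and the sample complexity bounds of Li [9] for general divergences.

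The second uses Kusuoka's representation [7] of law-invariant risk measures. Zähle [16] and Krätschmer, Schied and Zähle [6] study plug-in estimates by writing such functionals as suprema of integrals of distorted distribution functions. Pichler [11] studies their continuity in Wasserstein distance, and Bartl and Tangpi [2] give general finite-sample rates. Levy, Carmon, Duchi and Sidford [8] combine the representation with binomial tail bounds to control the bias for the $\chi^2$ ball.

The third treats indicator functions $g$, for which $R(P)$ depends on a single probability. Aigner-Horev, Rosenberg and Weiss [1] bound the increments of this scalar map without duality and pair them with relative deviation bounds. For indicators, their estimate contains our Lemma 1 up to constants depending on $k$.

Our proof is closest to [1] and [8]. Its sorting step is the Hardy–Littlewood rearrangement argument [4] that underlies Kusuoka's representation. Its averaging step is a known device for transferring exponential tails; see Panchenko [10], and Mattner's rule for geometric means of $p$-values in [15]. The scalar tail bounds are classical [5]. We prove each of these in the form we need. Our contribution is the comparison inequality of Lemma 1 for general bounded $g$, and the short route it opens to the full theorem.

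## 2 Proposed approach

In outline, we write alignment as a linear functional of the feature distribution and view the two feasible sets as balls of equal radius with different centers.

We use the setting of [14]. Let $z^i=(x^i,y^i)$, $i=1,\dots,n$, be i.i.d., with $n\ge2$. Let the feature map $\phi(x,w)$ and the similarity $S(z,z')$ be measurable with values in $[-1,1]$. This covers both $S=yy'$ and similarities depending only on $x,x'$. A distribution $Q$ on the feature space $\mathcal W$ defines the kernel $K_Q(x,x')=\int\phi(x,w)\phi(x',w)\,dQ(w)$, whose population and empirical alignments are

$$T(Q):=\mathbb E\big[S(z^1,z^2)K_Q(x^1,x^2)\big],\qquad \widehat T(Q):=\frac1{n(n-1)}\sum_{i\ne j}S(z^i,z^j)K_Q(x^i,x^j).$$

Fix $k\ge2$ and $\rho>0$, and take $f(t)=t^k-1$. The divergence ball around a distribution $P$ is the set of probability measures

$$\mathcal B(P):=\big\{Q\ll P:\ \mathbb E_P[(dQ/dP)^k]\le1+\rho\big\}.$$

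The population feasible set is $\mathcal P=\mathcal B(P_0)$, for an arbitrary base distribution $P_0$. Draw $W^1,\dots,W^N$ i.i.d. from $P_0$, independently of the data ($N$ is $N_w$ in [14]). The sampled feasible set $\mathcal P_N$ consists of the measures $\sum_m q_m\delta_{W^m}$, where $q$ is a probability vector with $\frac1N\sum_m(Nq_m)^k\le1+\rho$. The learned distribution $\widehat Q$ is any maximizer of $\widehat T$ over $\mathcal P_N$.

### 2.1 Rewriting the alignment problem

Define two functions from $\mathcal W$ to $[-1,1]$ by

$$\widehat g(w):=\frac1{n(n-1)}\sum_{i\ne j}S(z^i,z^j)\phi(x^i,w)\phi(x^j,w),\qquad g(w):=\mathbb E[\widehat g(w)].$$

Then $\widehat T(Q)=\mathbb E_Q[\widehat g]$ and $T(Q)=\mathbb E_Q[g]$, so that $R(P)=\sup_{Q\in\mathcal B(P)}T(Q)$.

Let $\widehat P=\frac1N\sum_m\delta_{W^m}$. Then $\mathcal P_N=\mathcal B(\widehat P)$, with a density $L$ corresponding to the weights $q_m=L(W^m)/N$. Repeated features cause no trouble: averaging their weights leaves the measure unchanged and, by convexity, preserves feasibility.

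Finally, because $k\ge2$, the density $L=dQ/dP$ of any $Q\in\mathcal B(P)$ satisfies

$$\|L\|_{L^2(P)}\le\|L\|_{L^k(P)}\le c:=\sqrt{1+\rho}.\tag{1}$$

## 3 Consistency guarantees

The theorem follows from one deterministic lemma and one probabilistic lemma. The three proofs appear in Sections A.1, A.2 and A.3.

**Stability.** For $u,v\ge0$, define the relative deviation

$$d(u,v):=\frac{|u-v|}{\sqrt{\max\{u,v\}}},\qquad d(0,0):=0.$$

The first lemma measures how the best alignment changes when the center of the ball moves.

**Lemma 1** (Stability with respect to the center). *For any distributions $P$ and $P'$ on $\mathcal W$,*

$$|R(P)-R(P')|\le c\int_{-1}^1 d\big(P(g>t),\,P'(g>t)\big)\,dt.$$

**Consistency.** No supremum remains on the right side of Lemma 1, so it is enough to control sampling errors on average. Write $d_t:=d\big(P_0(g>t),\widehat P(g>t)\big)$.

**Lemma 2** (Mean-square sampling errors). *Let $\delta\in(0,1)$ and $\Lambda:=1+\log\frac2\delta$. Each of the inequalities*

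$$\frac12\int_{-1}^1d_t^2\,dt\le\frac{2\Lambda}N\qquad\text{and}\qquad\int(\widehat g-g)^2\,d\widehat P\le\frac{8\Lambda}n$$

*holds with probability at least $1-\delta$.*

Together with the Cauchy–Schwarz inequality, the lemmas give the main result. Inequality (3) below is Theorem 1 of [14].

**Theorem 1.** *Let $C_\rho=\frac{2(1+\rho)}{\sqrt{1+\rho}-1}$, $D_\rho=\sqrt{8(1+\rho)}$ and $\delta\in(0,1)$. With probability at least $1-2\delta$ over the data and the features,*

$$\Big|T(\widehat Q)-\sup_{Q\in\mathcal P}T(Q)\Big|\le D_\rho\sqrt{1+\log\tfrac2\delta}\,\left(\frac1{\sqrt N}+\frac2{\sqrt n}\right).\tag{2}$$

*In particular, with probability at least $1-3\delta$,*

$$\Big|T(\widehat Q)-\sup_{Q\in\mathcal P}T(Q)\Big|\le4C_\rho\sqrt{\frac{\log(2N)}N}+D_\rho\sqrt{\frac{\log\frac2\delta}N}+2D_\rho\sqrt{\frac{2\log\frac2\delta}n}.\tag{3}$$

## 4 Comparison with earlier proofs

Most of the work in proving the theorem goes into bounding $|R(\widehat P)-R(P_0)|$. Table 1 lists what each argument for general bounded $g$ uses at that step. The results of [3] and [9] also cover divergences that lie outside Theorem 1.

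**Table 1:** Ingredients for comparing the sampled and population balls

| Argument | Ingredients |
|---|---|
| Sinha and Duchi [14] | Strong duality, localization of the dual variable, lower bounds on expected empirical norms, Samson's inequality [13] (twice), an $\epsilon$-net |
| Duchi and Namkoong [3] | Strong duality, convex concentration, a separate bias analysis |
| Levy et al. [8] ($k=2$) | Duality for one direction; Beta densities, binomial tails and Kusuoka's representation for the other. This bounds the bias, and a concentration step must be added. |
| Li [9] | Strong duality, restriction of both multipliers, truncation of the likelihood ratio, analysis of the resulting stochastic program |
| This paper | One rearrangement, a binomial tail bound, Markov's inequality |

Two features account for the saving. First, Lemma 1 is deterministic and symmetric, so it handles both directions at once, with no split into bias and fluctuation. Second, its right side is an integral, so no event has to hold uniformly over a parameter.

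Lemma 1 does not follow just by integrating the indicator estimate of [1], because the maximizing distribution changes from one level set to the next. Sorting supplies a single distribution that serves every level.

## 5 Conclusion

We have derived the consistency theorem for random-feature kernel learning from a direct comparison of divergence balls. The bound (2) contains neither the factor $\sqrt{\log(2N)}$ nor the constant $C_\rho$, which diverges as $\rho\downarrow0$. The divergence enters only through its convexity and the second-moment bound (1), so the proof also applies to other $f$-divergences whose balls satisfy such a bound.

## A Proofs of major results

We need two classical scalar estimates: the Chernoff bound for a binomial variable and Hoeffding's bound for a U-statistic [5]. Section B derives them in the following form.

**Lemma 3.** *For every fixed $t\in[-1,1]$, $w\in\mathcal W$ and $s>0$,*

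$$\mathbb P\Big(\tfrac N2\,d_t^2>s\Big)\le2e^{-s}\qquad\text{and}\qquad\mathbb P\Big(\tfrac n8\big(\widehat g(w)-g(w)\big)^2>s\Big)\le2e^{-s}.$$

### A.1 Proof of Lemma 1

Put $u_t=P(g>t)$ and $v_t=P'(g>t)$, and fix $Q\in\mathcal B(P)$ with density $L$. We construct $Q'\in\mathcal B(P')$ that is almost as well aligned.

Regard $(0,1)$ with Lebesgue measure as a probability space. Let $\ell$ and $G$ be nonincreasing functions on it such that $\ell$ has the law of $L$ under $P$, and $G$ has the law of $g$ under $P'$. (These are the quantile functions, read backward.) Write $\mathbb E[\ell\mid G]=\psi(G)$ with $\psi\ge0$, and set

$$dQ':=\psi(g)\,dP',\qquad h(u):=\int_0^u\ell.$$

We have $\mathbb E_{P'}[\psi(g)]=\int_0^1\ell=1$, and Jensen's inequality gives $\mathbb E_{P'}[\psi(g)^k]\le\int_0^1\ell^k\le1+\rho$. Hence $Q'\in\mathcal B(P')$.

Up to an endpoint, $\{G>t\}$ is the interval $(0,v_t)$. Therefore

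$$Q'(g>t)=\int_{\{G>t\}}\psi(G)=\int_{\{G>t\}}\ell=h(v_t).\tag{4}$$

For $Q$ we have the corresponding inequality. If $0<u_t<1$, take $a=\ell(u_t)$ and use $L\le a+[L-a]_+$ to get

$$Q(g>t)\le au_t+\int_0^1[\ell-a]_+=h(u_t).\tag{5}$$

The bound $Q(g>t)\le h(u_t)$ is immediate when $u_t\in\{0,1\}$.

Now let $0\le v<u\le1$. Since $\ell$ is nonincreasing, its mean over $(v,u)$ is at most its mean over $(0,u)$. By Cauchy–Schwarz and (1), the latter is at most $c/\sqrt u$. Thus

$$h(u)-h(v)\le c\,d(u,v).\tag{6}$$

This also holds for $v\ge u$, where the left side is nonpositive.

Combining (4), (5) and (6),

$$T(Q)-R(P')\le T(Q)-T(Q')=\int_{-1}^1\big[Q(g>t)-Q'(g>t)\big]\,dt\le c\int_{-1}^1d(u_t,v_t)\,dt.$$

Take the supremum over $Q$, and then exchange $P$ and $P'$. $\square$

### A.2 Proof of Lemma 2

Let $\mu$ be a fixed probability measure, and let $Y_\theta\ge0$ be a jointly measurable family of random variables with $\mathbb P(Y_\theta>s)\le2e^{-s}$ for all $\theta$ and all $s>0$. Put $b=\log\frac2\delta$. If $\int Y_\theta\,d\mu>1+b$, then $\int[Y_\theta-b]_+\,d\mu>1$. Markov's inequality and Fubini's theorem therefore give

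$$\mathbb P\Big(\int Y_\theta\,d\mu(\theta)>\Lambda\Big)\le\int\mathbb E[Y_\theta-b]_+\,d\mu(\theta)\le\int_b^\infty2e^{-s}\,ds=\delta.$$

For the first claim, take $Y_t=\frac N2d_t^2$ and $\mu$ uniform on $[-1,1]$. For the second, condition on the features, which are independent of the data, and take $Y_w=\frac n8(\widehat g(w)-g(w))^2$ and $\mu=\widehat P$. Lemma 3 supplies the tail bound in both cases. $\square$

### A.3 Proof of Theorem 1

With probability at least $1-2\delta$, both bounds of Lemma 2 hold. We work on this event and note that $D_\rho=\sqrt8\,c$. By Lemma 1 and Cauchy–Schwarz,

$$|R(\widehat P)-R(P_0)|\le2c\Big(\frac12\int_{-1}^1d_t^2\,dt\Big)^{1/2}\le D_\rho\sqrt{\Lambda/N}.\tag{7}$$

By (1) and Cauchy–Schwarz, every $Q\in\mathcal B(\widehat P)$ satisfies

$$|\widehat T(Q)-T(Q)|\le c\,\|\widehat g-g\|_{L^2(\widehat P)}\le D_\rho\sqrt{\Lambda/n}.$$

Since $\widehat Q$ maximizes $\widehat T$ over $\mathcal B(\widehat P)$, it follows that $0\le R(\widehat P)-T(\widehat Q)\le2D_\rho\sqrt{\Lambda/n}$. Together with (7), this proves (2).

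Statement (3) is vacuous unless $\delta<\frac13$. In that case $\Lambda\le2\log\frac2\delta$, so $2D_\rho\sqrt{\Lambda/n}$ is at most the last term of (3). Also $C_\rho=2c^2/(c-1)\ge2c$, so $4C_\rho\sqrt{\log(2N)}\ge8c\sqrt{\log2}\ge D_\rho$. Since $\sqrt\Lambda\le1+\sqrt{\log(2/\delta)}$, the quantity $D_\rho\sqrt{\Lambda/N}$ is at most the sum of the first two terms of (3). $\square$

## B Technical lemmas

### B.1 Proof of Lemma 3

**The binomial bound.** Let $u=P_0(g>t)$ and $\widehat u=\widehat P(g>t)$. If $u=0$, then $d_t=0$ almost surely, so assume $u>0$. Since $N\widehat u$ is binomial,

$$\mathbb E[e^{\lambda N\widehat u}]=\big(1+u(e^\lambda-1)\big)^N\le e^{Nu(e^\lambda-1)}.$$

For $v>0$ with $v\ne u$, take $\lambda=\log(v/u)$. If $v$ lies between $u$ and $\widehat u$, then $\lambda\widehat u\ge\lambda v$. By Markov's inequality, this has probability at most

$$\exp\big(-N[v\log(v/u)-v+u]\big)\le\exp\big(-\tfrac N2\,d(u,v)^2\big).$$

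The last step is Taylor's theorem: as a function of $v$, the bracket and its derivative vanish at $u$, and its second derivative is $1/v$.

The function $d(u,\cdot)$ is continuous and strictly increases as its argument moves away from $u$. So the equation $\frac N2d(u,v)^2=s$ has at most one solution on each side of $u$. If $\frac N2d(u,\widehat u)^2>s$, one of these solutions lies strictly between $u$ and $\widehat u$, and is in particular positive. Each of the two possibilities has probability at most $e^{-s}$.

**The U-statistic bound.** Let $r=\lfloor n/2\rfloor\ge n/4$. For a permutation $\pi$ of $\{1,\dots,n\}$, let $V_\pi$ be the mean of the $r$ summands of $\widehat g(w)$ indexed by the disjoint pairs $(\pi(2j-1),\pi(2j))$. These summands are independent, lie in $[-1,1]$, and have mean $g(w)$. Moreover, $\widehat g(w)$ is the average of $V_\pi$ over all $\pi$.

Hoeffding's lemma [5] states that $\mathbb E[e^{\lambda(\xi-\mathbb E\xi)}]\le e^{\lambda^2/2}$ for every real $\lambda$ and every random variable $\xi\in[-1,1]$. With the convexity of the exponential, it gives

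$$\mathbb E\big[e^{\lambda(\widehat g(w)-g(w))}\big]\le\frac1{n!}\sum_\pi\mathbb E\big[e^{\lambda(V_\pi-g(w))}\big]\le e^{\lambda^2/(2r)}\le e^{2\lambda^2/n}.$$

Markov's inequality with $\lambda=\pm n\epsilon/4$ yields $\mathbb P(|\widehat g(w)-g(w)|>\epsilon)\le2e^{-n\epsilon^2/8}$. Take $\epsilon=\sqrt{8s/n}$. $\square$
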